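# On the number of unlabeled points that a summary statistic can replace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Summary statistics allow regression learning without access to the labeled records, provided that an unlabeled sample supplies the distribution of the inputs. We ask how much of this unlabeled sample can be replaced by longer or better designed summaries. The learner has $n$ unlabeled points and receives $N$ label-weighted sums over $m$ records with Gaussian noise. The sums are exact real numbers, and their features may be arbitrary, unbounded, and chosen interactively. For regularity $r$ and capacity exponent $s$, we show that the minimax squared error is of order
$$N^{-2r/s}+\min\{m,\,n+N\}^{-2r/(2r+s)},$$
with no logarithmic factor. Thus, up to constants, one summary coordinate is worth one unlabeled point, and interaction does not help. The lower bound rests on a Fisher information inequality that is uniform in the features, the input distribution, and the sample size. As a consequence, the algorithm LESS of Qin and Guo is rate optimal among all such schemes whenever $N\le n$ and $1/2\le r\le1$.

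**Keywords:** summary statistics, semi-supervised learning, distributed learning, minimax rates, Fisher information

**Mathematics Subject Classification 2020:** 68Q32, 62G08, 62C20

## 1 Introduction

When labeled records cannot be shared, their holders can often release the correlations between the labels and a list of features. These correlations do not identify the regression function unless the distribution of the inputs is also known. In genetics the missing information is taken from a reference panel [17]. In kernel learning, the algorithm LESS of Qin and Guo [14] takes it from an unlabeled sample. Their analysis requires at least as many unlabeled points as labeled ones, and in some cases almost the square of that number.

It is natural to hope that a better summary would remove this requirement. The features are at the learner's disposal, they could be revised after each answer, and a single real number can encode a whole data set. In this paper we determine how much can be gained in this way. The main findings are as follows.

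- About changes of the input distribution that leave the expected correlations unchanged, $N$ summary coordinates carry no more Fisher information than $O(N)$ records, however they are designed.
- The minimax rate is found for all values of the two sample sizes and the summary length. It is attained without interaction.
- LESS attains this rate throughout its range $N\le n$. It matches learning from raw data with an unlabeled sample of the same order as the labeled one, and this order cannot be reduced.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. The labeled sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ is drawn from $\rho$ and the unlabeled sample $\mathbf u=\{u_i\}_{i=1}^n$ from $\rho_X$, all points independently. We write $\mathbf x=\{x_j\}_{j=1}^m$, and measure errors in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

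Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Denote by $(\lambda_i^{\mathbf u},\phi_i^{\mathbf u})$ the eigenpairs of the operator $L_K^{\mathbf u}f=\frac1n\sum_if(u_i)K(u_i,\cdot)$, in nonincreasing order and normalized in $\mathcal H_K$. For $N\le n$ and $\lambda>0$, the summary and the output of LESS are
$$d_i=\frac1m\sum_{j=1}^my_j\phi_i^{\mathbf u}(x_j),\qquad f_\lambda^{\mathbf u,\mathbf z}=\sum_{i=1}^N\frac{d_i}{\lambda_i^{\mathbf u}+\lambda}\phi_i^{\mathbf u}.\tag{1}$$

**Summary schemes.** We keep the label-weighted form of $d_i$ and drop all other restrictions. A *scheme of length $N$* produces $T=(T_1,\dots,T_N)$ by
$$T_k=\sum_{j=1}^my_j\,\psi_k(j,x_j;T_1,\dots,T_{k-1},\mathbf u,\omega),\qquad1\le k\le N.\tag{2}$$
Here the $\psi_k$ are arbitrary real Borel functions, and $\omega$ is a random seed independent of the data. An estimator is a measurable function of $(T,\mathbf u,\omega)$. The dependence on $j$ allows each sum to be restricted to one data source, so (2) covers distributed learning. We call a scheme *plain* if its features depend neither on $j$ nor on earlier answers. The scheme in (1) is plain.

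**Means and fluctuations.** For a fixed feature, the expectation of a sum in (2) depends on $\rho$ only through the signed measure $f_\rho\,d\rho_X$. Its fluctuations depend on $\rho_X$ as well, and suitable features reveal individual inputs exactly. The problem is therefore to find how much the fluctuations can say about $\rho_X$ when $f_\rho\,d\rho_X$ is held fixed.

Section 2 states the results. Section 3 describes an optimal scheme and compares the results with earlier work. Section 4 contains the proofs.

## 2 Main Results

Fix a known nonatomic Borel probability measure $\nu$ with support $X$. Let $\mu_1\ge\mu_2\ge\cdots>0$ be the positive eigenvalues of the integral operator $L_\nu$ of $K$ on $L^2_\nu$. Let $e_1,e_2,\dots$ be continuous eigenfunctions, orthonormal in $L^2_\nu$. The first two assumptions concern the kernel.

**(A1)** *There are $0<s<1$ and $C_1\geq1$ such that $C_1^{-1}i^{-1/s}\le\mu_i\le C_1i^{-1/s}$ for all $i$.*

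**(A2)** *One has $e_1>0$ on $X$, and there is $C_2$ such that $\sum_{i=1}^De_i(x)^2\le C_2D$ for all $x$ and $D$.*

For example, both hold for the Sobolev kernel of order $\alpha>d/2$ on the $d$-dimensional torus, with $s=d/(2\alpha)$. The next two assumptions concern $\rho$. Fix $r\ge1/2$ and $R,\sigma>0$.

**(A3)** *One has $d\rho_X=p\,d\nu$ with $1/2\le p\le2$, and $f_\rho=\sum_i\beta_ie_i$ with $\sum_i\mu_i^{-2r}\beta_i^2\le R^2$.*

**(A4)** *One has $y=f_\rho(x)+\sigma\xi$, where $\xi$ is standard normal and independent of $x$.*

Let $\mathcal P$ be the set of all $\rho$ satisfying (A3) and (A4). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $K,\nu,r,R,\sigma$. We write $|\cdot|$ for the Euclidean norm.

**Theorem 2.1.** *Assume (A1) and (A2). For all $m,N\ge1$ and $n\ge0$,*
$$\inf\ \sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho\|_\rho^2\ \asymp\ N^{-\frac{2r}s}+\min\{m,n+N\}^{-\frac{2r}{2r+s}},\tag{3}$$
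*where the infimum is over all schemes of length $N$ and all estimators $\hat f$. The upper bound is attained by a plain scheme.*

The main point is the lower bound involving $n+N$. Consider a smooth path of distributions satisfying (A4) along which $f_\rho\,d\rho_X$ is constant. If $a$ is the derivative of $\log p$ along the path, then the derivative of $f_\rho$ is $-af_\rho$. The score of $\mathbf z$ is therefore
$$U_a=\sum_{j=1}^ma(x_j)\Big(1-\frac{f_\rho(x_j)}\sigma\xi_j\Big),\tag{4}$$
and the Fisher information in $T$ is the second moment of $\mathbb E[U_a\mid T]$. The next theorem bounds it with no assumption on the kernel or on $\rho_X$.

**Theorem 2.2.** *Assume (A4) and $|f_\rho|\le B\sigma$. Consider any scheme of length $N$, with $\mathbf u$ and $\omega$ fixed. There is a Borel measure $\Gamma$ on $X$ with $\Gamma(X)\le C_BN$ such that*
$$\mathbb E\big(\mathbb E[U_a\mid T]\big)^2\le\int_Xa^2\,d\Gamma\tag{5}$$
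*for every bounded Borel function $a$ with $\int a\,d\rho_X=0$. The constant $C_B$ depends only on $B$.*

For comparison, $n$ unlabeled points carry the information $\int a^2\,d(n\rho_X)$. A scheme may influence where the measure $\Gamma$ puts its mass, but the total mass is $O(N)$ however large $m$ is.

**Corollary 2.3.** *Assume (A1), (A2), $1/2\le r\le1$ and $1\le N\le n$. Let $\lambda=\min\{m,n\}^{-1/(2r+s)}$. Then*
$$\sup_{\rho\in\mathcal P}\mathbb E\|f_\lambda^{\mathbf u,\mathbf z}-f_\rho\|_\rho^2\asymp N^{-\frac{2r}s}+\min\{m,n\}^{-\frac{2r}{2r+s}},$$
*and no scheme of length $N$ improves on LESS by more than a constant factor.*

**Remark 2.4.** The minimax squared error for learning from raw data is of order $m^{-2r/(2r+s)}$ [3]. By (3), summary schemes reach it if and only if
$$N\gtrsim m^{\frac s{2r+s}}\qquad\text{and}\qquad n+N\gtrsim m.$$
So if $n=o(m)$, the summary must have a length proportional to that of the data set. In particular, when $\ell$ sources release $N_0$ coordinates each, over any number of rounds, it is necessary that $n+\ell N_0\gtrsim m$.

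## 3 Discussions and Comparisons

### 3.1 Details of an optimal scheme

Put $n_*=\min\{m,n+N\}$. If $\min\{m,N\}<16$, the zero estimator attains (3). Otherwise let
$$D=\big\lfloor\min\{N/2,\ n_*^{s/(2r+s)}\}\big\rfloor,\qquad k=\lfloor\min\{m,N\}/8\rfloor,\qquad\mathbf e=(e_1,\dots,e_D)^{\mathsf T}.$$
The first $D$ coordinates of the scheme give $\mathbf d=\frac1m\sum_jy_j\mathbf e(x_j)$.

We next form a set $\mathbf v$ of inputs. If $n\ge k$, take $\mathbf v=\mathbf u$. If $n<k$, divide $X$ into $m^3$ Borel cells of equal $\nu$-measure, keep each cell independently with probability $k/m$, and let $A$ be the union of the kept cells. Fix a Borel injection $\iota:X\to[0,1]$, and use the $4k\le N/2$ features $\mathbf 1_A(x)\iota(x)^i$, $0\le i<4k$. The answers are the first $4k$ moments of the signed measure
$$\sum_{j:\,x_j\in A}y_j\,\delta_{\iota(x_j)}.$$
As in Prony's method, the Vandermonde determinant shows that at most one signed measure with at most $2k$ atoms has these moments. If there is one and its atoms lie in $\iota(X)$, let $\mathbf v$ consist of their preimages. Otherwise let $\mathbf v$ be empty.

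Finally put $\hat\Sigma=|\mathbf v|^{-1}\sum_{v\in\mathbf v}\mathbf e(v)\mathbf e(v)^{\mathsf T}$, where $|\mathbf v|$ is the size of $\mathbf v$. If $\mathbf v$ is nonempty and $\hat\Sigma\succeq I/4$, let $\hat\beta$ be the projection of $\hat\Sigma^{-1}\mathbf d$ onto the centered ball of radius $\mu_1^rR$. Otherwise let $\hat\beta=0$. The output is $\hat f=\langle\hat\beta,\mathbf e\rangle$.

When $n<k$, this scheme discloses about $k$ records and needs exact arithmetic, so it is meant only as a benchmark. Theorem 2.1 says that no other use of the extra coordinates gives a better rate than such disclosure.

### 3.2 The role of the labels

The value of a summary coordinate depends on the noise model, so (A4) cannot be replaced by a moment condition. If $y\in\{0,1\}$, records with label zero vanish from (2), and the law of $T$ given $\mathbf u$ depends only on $f_\rho\,d\rho_X$. No number of coordinates then replaces any unlabeled point. If $y\in\{-1,1\}$, take any finite partition of $X$ and the feature equal to $(2m+1)^i$ on the $i$-th cell. A single coordinate then determines the sum of the labels in every cell, and hence the sample to any prescribed precision. The Gaussian model lies between these extremes.

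The weight $y_j$ in (2) also matters. If unweighted sums $\sum_j\psi(x_j)$ were released too, the learner could run gradient descent for least squares on the span of $e_1,\dots,e_D$, with no unlabeled data. Theorem 2.1 measures the cost of releasing only correlations with the labels.

### 3.3 Comparisons with earlier work

Unlabeled data are known to relax the sample size restrictions of distributed kernel regression [5]. For LESS, the raw-data rate is proved in [14] when $n\ge\max\{m,m^{2/(2r+s)}\}$, under more general assumptions than ours. No lower bound in $n$ or $N$ is given there. The upper bound in Corollary 2.3 is a small refinement of that analysis.

The closest lower bound we know is that of Li, Cai and Li [13, Theorem 2.2]. For sparse linear regression with Gaussian design, they show that the error of learning from $\mathbb X^{\mathsf T}y$ and a reference covariance matrix contains a term inversely proportional to the reference sample size. Knight and Duan [12] study a multi-task version. In these works the statistic is prescribed. Theorem 2.1 optimizes over the statistic and allows interaction, and the quantity $n+N$ arises from this freedom.

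The sums in (2) are empirical versions of correlational statistical queries [2]. Lower bounds for such queries under an unknown marginal use different targets with nearly equal correlations [7], and our hard family follows this idea. In that model an adversary perturbs the answers, which removes the information in the fluctuations that we have to bound.

For messages with finitely many bits, nonparametric rates are studied in [15, 18], and Fisher information bounds are combined with the van Trees inequality in [1]. Counting bits does not apply to (2), since the mutual information between $\mathbf x$ and $T$ can be infinite.

Our proof reduces a part of the problem to estimating the correlation of two sign vectors held by two parties. This idea comes from the Gap-Hamming problem and its use in streaming lower bounds [4, 11]. Hadar, Liu, Polyanskiy and Shayevitz [10] bound the information about such a correlation by the information cost of the protocol. Lemma 4.3 below is a weighted local counterpart of their inequality, with a different proof. Lemma 4.2 is in the spirit of leave-one-out stability [8], and the leverage score argument for (13) is that of Cohen et al. [6]. To our knowledge, the reduction itself and Theorems 2.1 and 2.2 are new.

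## 4 Proofs of the Main Theorems

We first record a standard fact about adaptive measurements of a standard Gaussian vector $g$. Let
$$S_k=\langle A_k,g\rangle+c_k,\qquad1\le k\le N,\tag{6}$$
where $A_k$ and $c_k$ are Borel functions of $S_{<k}=(S_1,\dots,S_{k-1})$. Let $H_k$ be the orthogonal projection onto the span of $A_1,\dots,A_k$, with $H_0=0$. Let $q_k$ be the vector $(I-H_{k-1})A_k$ normalized, or zero if that vector vanishes. Thus $H_k=H_{k-1}+q_kq_k^{\mathsf T}$.

Given $S_{\le k}$, the vector $H_kg$ is determined, and $(I-H_k)g$ is centered Gaussian with covariance $I-H_k$. This follows by induction, because given $S_{<k}$, observing $S_k$ is equivalent to observing $\langle q_k,g\rangle$. We write $\mathbb E_k$ for the conditional expectation given $S_{\le k}$.

**Lemma 4.1.** *Let $h_j\in C^2(\mathbb R)$ have bounded first and second derivatives, with $\mathbb Eh_j(g_j)=\mathbb Eh_j'(g_j)=0$. Then*
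$$\mathbb E\Big(\mathbb E_N\sum_jh_j(g_j)\Big)^2\le\sum_j\|h_j''\|_\infty^2\,\mathbb E(H_N)_{jj}.$$

*Proof.* Let $\Phi$ have a bounded continuous gradient. Given $S_{<k}$ with $q_k\ne0$, the variable $\mathbb E_k\Phi(g)$ is a function of the standard normal variable $\langle q_k,g\rangle$, with derivative $\langle q_k,\mathbb E_k\nabla\Phi(g)\rangle$. Applying the Gaussian Poincaré inequality to each martingale increment gives
$$\operatorname{Var}\big(\mathbb E_N\Phi(g)\big)\le\sum_{k=1}^N\mathbb E\langle q_k,\mathbb E_k\nabla\Phi(g)\rangle^2.\tag{7}$$

Take $\Phi(g)=\sum_jh_j(g_j)$. Then $V_k=\mathbb E_k\nabla\Phi(g)$ is a martingale with $V_0=0$, and
$$\begin{aligned}\mathbb E|(I-H_k)V_k|^2+\mathbb E\langle q_k,V_k\rangle^2&=\mathbb E|(I-H_{k-1})V_k|^2\\&\le\mathbb E|(I-H_{k-1})V_{k-1}|^2+\mathbb E|V_k-V_{k-1}|^2.\end{aligned}$$
Summing over $k$ bounds the right side of (7) by $\mathbb E|V_N|^2=\sum_j\operatorname{Var}(\mathbb E_Nh_j'(g_j))$. Now apply (7) to each $h_j'(g_j)$, and use $\sum_k(q_k)_j^2=(H_N)_{jj}$. □

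Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_H^2$ is at most twice the total variation distance, and at most the Kullback–Leibler divergence.

**Lemma 4.2.** *Let $P_0$ be the law of (6). Let $P$ be the law of the process $S_k=\langle A_k,g\rangle+c_k+w_k$, with the same functions $A_k,c_k$, where $w_k$ is also a Borel function of $S_{<k}$. Define*
$$\Lambda_k=\min\{|\alpha|^2:\langle A_i,\alpha\rangle=w_i\text{ for all }i\le k\},$$
*with $\min\emptyset=\infty$. Then $d_H^2(P,P_0)\le5\,\mathbb E_P\min\{1,\Lambda_N\}$.*

*Proof.* The sequence $\Lambda_k$ is nondecreasing, $\Lambda_0=0$, and $\Lambda_k$ is a function of $S_{<k}$. When $\Lambda_k<\infty$, the minimizer $\alpha_k$ lies in the range of $H_k$, and $H_i\alpha_k=\alpha_i$ for $i\le k$.

Let $\tau$ be the last $k\le N$ with $\Lambda_k\le1$, and put $\bar\alpha_k=\alpha_{\min\{k,\tau\}}$. This is a function of $S_{<k}$, and $H_i\bar\alpha_k=\bar\alpha_i$ for $i\le k$. Let $\tilde P$ be the law of
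$$\tilde S_k=\langle A_k,g+\bar\alpha_k\rangle+c_k,$$
where all functions are evaluated at $\tilde S_{<k}$. When driven by the same $g$, the processes $S$ and $\tilde S$ agree up to time $\tau$, and so have the same $\tau$ and $\Lambda_\tau$. Hence $d_H^2(P,\tilde P)\le2P(\Lambda_N>1)$.

The vector $H_{k-1}(g+\bar\alpha_k)$ is the unique element of the span of $A_1,\dots,A_{k-1}$ whose inner product with $A_i$ is $\tilde S_i-c_i$ for each $i<k$. It is therefore the same function of the past as $H_{k-1}g$ is under $P_0$. Consequently, given the same past, the laws of the $k$-th coordinate under $\tilde P$ and $P_0$ coincide if $q_k=0$. Otherwise they are normal with the same variance, and their means differ by $|\langle q_k,\bar\alpha_k\rangle|=|\bar\alpha_k-\bar\alpha_{k-1}|$ standard deviations. The chain rule gives
$$\mathrm{KL}(\tilde P\,\|\,P_0)=\tfrac12\mathbb E\sum_k|\bar\alpha_k-\bar\alpha_{k-1}|^2=\tfrac12\mathbb E\Lambda_\tau\le\tfrac12\mathbb E_P\min\{1,\Lambda_N\}.$$
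The claim follows from $d_H^2(P,P_0)\le2d_H^2(P,\tilde P)+2d_H^2(\tilde P,P_0)$. □

**Lemma 4.3.** *Let $\varepsilon,\varepsilon'$ be independent uniform sign vectors of the same length, which are also conditionally independent given a random vector $\Pi$. Put $b_j=\mathbb E[\varepsilon_j\mid(\varepsilon_i)_{i\ne j},\Pi]$, and define $b_j'$ from $\varepsilon'$ in the same way. For all real weights $w_j$,*
$$\mathbb E\Big(\mathbb E\Big[\sum_jw_j\varepsilon_j\varepsilon_j'\Bigm|\Pi\Big]\Big)^2\le4\sum_jw_j^2\,\mathbb E\big(b_j^2+b_j'^2\big).$$

*Proof.* Until the last step, all moments are conditional on $\Pi$. Put
$$\Sigma=\operatorname{Cov}(\varepsilon),\quad G=\operatorname{Cov}(b),\quad\delta_j=\mathbb Eb_j^2,\quad W=\operatorname{diag}(w_j),\quad\Delta=\sum_jw_j^2\delta_j,$$
and use primes for the objects built from $\varepsilon'$. Note that $\operatorname{tr}(WGW)\le\Delta$.

The variable $\varepsilon_j-b_j$ is centered, is orthogonal to $\varepsilon_i$ for $i\ne j$, and has inner product $1-\delta_j$ with $\varepsilon_j$. So
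$$M:=\operatorname{Cov}(b,\varepsilon)=\Sigma-I+\operatorname{diag}(\delta_j)$$
is symmetric, $M\succeq-I$, and $\Sigma\preceq2I+M$. With $Z=M(2I+M)^{-1}$ we obtain
$$0\preceq\operatorname{Cov}(b-Z\varepsilon)\preceq G-M^2(2I+M)^{-1}.\tag{8}$$

By spectral calculus, write $M=M_0+M_1$ with $M_0=\min\{M,2\}$ and $M_1=(M-2I)_+$. For $t\ge-1$ one has $\min\{t,2\}^2\le4t^2/(2+t)$ and $(t-2)_+\le t^2/(2+t)$. Thus (8) gives $M_0^2\preceq4G$ and $0\preceq M_1\preceq G$. We now estimate three traces, the first by the Cauchy–Schwarz inequality and the other two by $M',M_0\succeq-I$:
$$\begin{aligned}\operatorname{tr}(MWM'W)&=\operatorname{tr}(M_0WM_0'W)+\operatorname{tr}(M_1WM'W)+\operatorname{tr}(M_0WM_1'W)\\&\ge-4\sqrt{\Delta\Delta'}-\Delta-\Delta'\ \ge\ -3(\Delta+\Delta').\end{aligned}$$

The matrices $\Sigma$ and $M$ agree off the diagonal. Since $(\mathbb E\varepsilon_j)^2=(\mathbb Eb_j)^2\le\delta_j$, we have $\Sigma_{jj}\ge1-\delta_j$ and $0\le M_{jj}\le\delta_j$. Hence $\Sigma_{jj}\Sigma'_{jj}-M_{jj}M'_{jj}\ge1-\delta_j-\delta_j'$. By conditional independence,
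$$\operatorname{Var}(\varepsilon^{\mathsf T}W\varepsilon'\mid\Pi)\ge\operatorname{tr}(\Sigma W\Sigma'W)\ge|w|^2-4(\Delta+\Delta').$$
Unconditionally, $\varepsilon^{\mathsf T}W\varepsilon'$ has mean zero and variance $|w|^2$. The law of total variance completes the proof. □

*Proof of Theorem 2.2.* Rescale the labels so that $\sigma=1$, and write $f=f_\rho$. Let $\varphi$ be the standard normal density. Fix a smooth even probability density $\chi$ supported in $[-1,1]$. Split the score as $U_a=U'+U''$, where
$$U'=\sum_ja(x_j)h_{x_j}(\xi_j),\qquad U''=\sum_ja(x_j)\frac{\chi(y_j)}{\varphi(\xi_j)},\qquad h_x(t)=1-f(x)t-\frac{\chi(f(x)+t)}{\varphi(t)}.$$

*Step 1: the term $U'$.* The first two derivatives of $h_x$ are bounded in terms of $B$. Also $\mathbb Eh_x(\xi)=0$ and
$$\mathbb Eh_x'(\xi)=\mathbb E[\xi h_x(\xi)]=-f(x)-\int(y-f(x))\chi(y)\,dy=0.$$
Given $\mathbf x$, the process $T$ has the form (6) with $g=(\xi_j)_{j=1}^m$. Jensen's inequality and Lemma 4.1 give
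$$\mathbb E\big(\mathbb E[U'\mid T]\big)^2\le C_B'\,\mathbb E\sum_ja(x_j)^2(H_N)_{jj},\qquad\sum_j(H_N)_{jj}\le N,\tag{9}$$
where $C_B'$ depends only on $B$.

*Step 2: writing $U''$ as a correlation of signs.* Let $\eta=\varphi(B+1)/(3\|\chi\|_\infty)$. Given $\mathbf z$, assign the indices independently to four groups. The index $j$ goes to $J_0$ with probability $\eta\chi(y_j)/\varphi(\xi_j)\le1/3$, to each of $J_1$ and $J_2$ with probability $1/3$, and to $J_3$ otherwise. Given the groups, the records are independent. Those in $J_0$ have law $\rho_X\otimes\chi$, and those in $J_1\cup J_2$ have law $\rho$.

For each $j\in J_0$, independently draw uniform signs $\varepsilon_j,\varepsilon_j'$ and a dummy record $(\tilde x_j,\tilde y_j)$ from $\rho_X\otimes\chi$. Define two candidates $(x_j^+,y_j^+)$ and $(x_j^-,y_j^-)$ as follows. The one whose superscript is the sign of $\varepsilon_j\varepsilon_j'$ equals $(x_j,\varepsilon_jy_j)$, and the other is the dummy. Since $\chi$ is even, the candidates are independent of the signs, given the groups. For every function $\psi$,
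$$y_j\psi(x_j)=\varepsilon_j\,\frac{y_j^+\psi(x_j^+)+y_j^-\psi(x_j^-)}2+\varepsilon_j'\,\frac{y_j^+\psi(x_j^+)-y_j^-\psi(x_j^-)}2.\tag{10}$$
Define
$$F=\sum_{j\in J_0}\big(a(x_j^+)-a(x_j^-)\big)\varepsilon_j\varepsilon_j'=\sum_{j\in J_0}\big(a(x_j)-a(\tilde x_j)\big).$$
Because $\int a\,d\rho_X=0$, we have $\mathbb E[F\mid\mathbf z]=\eta U''$, and so $\mathbb E[F\mid T]=\eta\,\mathbb E[U''\mid T]$.

Let $\mathcal G$ be the $\sigma$-field generated by the groups, the candidates, the inputs in $J_1\cup J_2$, and the records in $J_3$. Given $\mathcal G$, the remaining randomness consists of the two independent blocks
$$\mathcal A=\big(\varepsilon,(\xi_i)_{i\in J_1}\big),\qquad\mathcal A'=\big(\varepsilon',(\xi_i)_{i\in J_2}\big),$$
whose entries are independent uniform signs and standard normal variables. For $t\in\mathbb R^N$, put $v_j(x;t)=(\psi_k(j,x;t_{<k}))_{k=1}^N$. Define
$$\begin{aligned}S&=\sum_{i\in J_1}y_iv_i(x_i;T)+\sum_{j\in J_0}\frac{\varepsilon_j}2\big(y_j^+v_j(x_j^+;T)+y_j^-v_j(x_j^-;T)\big),\\S'&=\sum_{i\in J_2}y_iv_i(x_i;T)+\sum_{j\in J_0}\frac{\varepsilon_j'}2\big(y_j^+v_j(x_j^+;T)-y_j^-v_j(x_j^-;T)\big).\end{aligned}\tag{11}$$

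By (10), $T=S+S'+\sum_{i\in J_3}y_iv_i(x_i;T)$. So, given $\mathcal G$, the vector $T_{<k}$ is determined recursively by $(S_{<k},S'_{<k})$. Given this past, $S_k$ is a function of $\mathcal A$ alone and $S_k'$ is a function of $\mathcal A'$ alone. By induction on $k$, the two blocks remain independent given $\mathcal G$ and $\Pi=(S,S')$. We apply Jensen's inequality and then Lemma 4.3 conditionally on $\mathcal G$, to get
$$\mathbb E\big(\mathbb E[U''\mid T]\big)^2\le\frac8{\eta^2}\,\mathbb E\sum_{j\in J_0}\big(a(x_j^+)^2+a(x_j^-)^2\big)\big(b_j^2+b_j'^2\big).\tag{12}$$
Here $b_j=\mathbb E[\varepsilon_j\mid(\varepsilon_i)_{i\ne j},\Pi,\mathcal G]$, and likewise for $b_j'$. It remains to show that $\mathbb E\sum_{j\in J_0}b_j^2=O(N)$. We do this by showing that the noise in $J_1$ hides most of the signs.

*Step 3: leverage of the true inputs.* For $1\le j\le m$ and $w,t\in\mathbb R^N$, define
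$$\Lambda^{(j)}(w;t)=\min\Big\{|\alpha|^2:\sum_{i\in J_1\setminus\{j\}}\alpha_iv_i(x_i;t)=w\Big\},\qquad l_j(x;t)=\min\big\{1,\Lambda^{(j)}(v_j(x;t);t)\big\}.$$
Consider the matrix with columns $v_i(x_i;T)$, $i\in J_1$, and the orthogonal projection onto its row space. This projection has trace at most $N$. Its diagonal entry at $j\in J_1$ is $\Lambda/(1+\Lambda)$, where $\Lambda=\Lambda^{(j)}(v_j(x_j;T);T)$ and the ratio is read as $1$ if $\Lambda=\infty$. This entry is at least $l_j(x_j;T)/2$.

Given $\mathbf z$, the vector $T$ is fixed, so $l_j(x_j;T)$ is independent of the group of $j$. Moreover, $j$ is no more likely to be in $J_0$ than in $J_1$. Therefore
$$\mathbb E\sum_{j\in J_0}l_j(x_j;T)\le\mathbb E\sum_{j\in J_1}l_j(x_j;T)\le2N.\tag{13}$$

*Step 4: leverage of the dummy inputs.* Condition on $\mathcal G$ and fix $j\in J_0$. Condition also on the noise in $J_2$ and on all signs with index different from $j$. For $\epsilon,\epsilon'\in\{\pm1\}$, let $P_{\epsilon,\epsilon'}$ be the law of $T$ when $(\varepsilon_j,\varepsilon_j')=(\epsilon,\epsilon')$. Let $P_0$ be the law of $T$ when the $j$-th term is deleted from every sum in (2). Put
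$$\zeta_{\epsilon,\epsilon'}=\int l_j(x_j^{\epsilon\epsilon'};t)\,dP_{\epsilon,\epsilon'}(t).$$
Apply Lemma 4.2 with $g=(\xi_i)_{i\in J_1}$, taking for $w_k$ the contribution of record $j$. Since $|y_j^\pm|\le1$, it gives $d_H^2(P_{\epsilon,\epsilon'},P_0)\le5\zeta_{\epsilon,\epsilon'}$.

For any function $0\le l\le1$, one has $\int l\,dP\le2\int l\,dQ+2d_H^2(P,Q)$. Passing through $P_0$ by the triangle inequality, we obtain
$$\int l_j(x_j^{\epsilon\epsilon'};t)\,dP_{\epsilon,-\epsilon'}(t)\le2\zeta_{\epsilon,\epsilon'}+20(\zeta_{\epsilon,\epsilon'}+\zeta_{\epsilon,-\epsilon'}).$$
Under $P_{\epsilon,-\epsilon'}$, the point $x_j^{\epsilon\epsilon'}$ is the dummy input. Averaging over the four pairs of signs shows that the conditional mean of $l_j(\tilde x_j;T)$ is at most $42$ times that of $l_j(x_j;T)$. With (13),
$$\mathbb E\sum_{j\in J_0}\big(l_j(x_j^+;T)+l_j(x_j^-;T)\big)\le86N.\tag{14}$$

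*Step 5: predicting one sign.* Condition on $\mathcal G$, fix $j\in J_0$, and condition also on $\mathcal A'$ and $(\varepsilon_i)_{i\ne j}$. Then $S'_{<k}$ and $T_{<k}$ are functions of $S_{<k}$, and these functions do not depend on $\varepsilon_j$. By (11), $S$ is a process of the kind in Lemma 4.2, with $g=(\xi_i)_{i\in J_1}$ and
$$w=\frac{\varepsilon_j}2\big(y_j^+v_j(x_j^+;T)+y_j^-v_j(x_j^-;T)\big).$$
The function $\Lambda^{(j)}(\cdot\,;T)$ is convex and homogeneous of degree two, so $\min\{1,\Lambda^{(j)}(w;T)\}\le l_j(x_j^+;T)+l_j(x_j^-;T)$.

Let $Q_\pm$ be the law of $S$ when $\varepsilon_j=\pm1$. Comparing both laws with the law for $w=0$ by Lemma 4.2, we find, under the present conditioning,
$$\mathbb E\big(\mathbb E[\varepsilon_j\mid S]\big)^2=\frac12\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le d_H^2(Q_+,Q_-)\le20\,\mathbb E\big(l_j(x_j^+;T)+l_j(x_j^-;T)\big).$$
This conditioning, together with $S$, contains all the information used to define $b_j$. Jensen's inequality and (14) give $\mathbb E\sum_{j\in J_0}b_j^2\le1720N$. The same argument with the two blocks exchanged gives this bound for the $b_j'$.

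The right sides of (9) and (12) are thus integrals of $a^2$ against measures that do not depend on $a$, with masses at most $C_B'N$ and $55040\,\eta^{-2}N$. Take $\Gamma$ to be twice their sum. □

*Proof of Theorem 2.1: the lower bound.* We prove three bounds separately.

*The term in $n+N$.* For $D\ge1$, let $\mathbf e'=(e_2,\dots,e_{D+1})^{\mathsf T}$, $\delta=cD^{-r/s-1/2}$ and $\Theta=[-\delta,\delta]^D$. Put $t_0=\mu_1^rR/2$ and $g_\theta=\langle\theta,\mathbf e'\rangle/e_1$. By (A2) and compactness, $|\mathbf e'|/e_1\lesssim\sqrt D$. Hence $\|g_\theta\|_\infty\lesssim D\delta\le c$ on $\Theta$. By (A1), $\sum_i\mu_{i+1}^{-2r}\theta_i^2\lesssim c^2$. Fix $c$, independently of $D$, so small that these two quantities are at most $t_0/8$ and $R^2/2$ respectively.

By monotonicity, there is a unique $t(\theta)\in[7t_0/8,9t_0/8]$ with $\int t_0/(t(\theta)+g_\theta)\,d\nu=1$. Define
$$p_\theta=\frac{t_0}{t(\theta)+g_\theta},\qquad f_\theta=t(\theta)e_1+\langle\theta,\mathbf e'\rangle.$$
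Then $4/5\le p_\theta\le4/3$, the corresponding distribution belongs to $\mathcal P$, and $f_\theta p_\theta=t_0e_1$ does not depend on $\theta$.

By the implicit function theorem, $t$ is smooth, and $-\nabla t$ is a weighted average of $\mathbf e'/e_1$. Therefore $\mathbf a=\nabla_\theta\log p_\theta$ satisfies
$$\sup_x|\mathbf a(x)|^2\lesssim D,\qquad\int\mathbf a\,p_\theta\,d\nu=0,\qquad\nabla_\theta f_\theta=-\mathbf af_\theta.$$
The score of $(\mathbf u,\mathbf z)$ is $\mathbf U=\sum_i\mathbf a(u_i)+(U_{a_1},\dots,U_{a_D})^{\mathsf T}$. Apply Theorem 2.2 conditionally on $(\mathbf u,\omega)$, with the same measure $\Gamma$ for all $D$ components. This gives
$$\mathcal I(\theta):=\mathbb E_\theta\big|\mathbb E_\theta[\mathbf U\mid T,\mathbf u,\omega]\big|^2\lesssim(n+N)D.\tag{15}$$

We now use the van Trees argument [9]. Given $\hat f$, let $\hat\theta$ be the projection of $\int\hat f\,\mathbf e'\,d\nu$ onto $\Theta$, so that $|\hat\theta-\theta|^2\le2\|\hat f-f_\theta\|_\rho^2$. Give $\theta$ the prior density $\varpi(\theta)=\prod_i\delta^{-1}\cos^2(\pi\theta_i/(2\delta))$, for which $\mathbb E|\nabla\log\varpi|^2=\pi^2D/\delta^2$. Integration by parts in $\theta$, using the smooth likelihood of $(\mathbf u,\mathbf z)$, gives
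$$D=\mathbb E\langle\hat\theta-\theta,\ \mathbf U+\nabla\log\varpi\rangle.$$
Here $\mathbf U$ can be replaced by $\mathbb E_\theta[\mathbf U\mid T,\mathbf u,\omega]$, which has mean zero for each $\theta$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{D^2}{\sup_\theta\mathcal I(\theta)+\pi^2D/\delta^2}\gtrsim\frac D{n+N+D^{(2r+s)/s}}.\tag{16}$$
The choice $D=\lceil(n+N)^{s/(2r+s)}\rceil$ gives a lower bound of order $(n+N)^{-2r/(2r+s)}$.

*The term in $m$.* Use instead $p\equiv1$ and $f_\theta=\langle\theta,\mathbf e'\rangle$. The score of the full data then has second moment $mD/\sigma^2$. So (16) holds with $m$ in place of $n+N$, and gives a lower bound of order $m^{-2r/(2r+s)}$.

*The term in $N$.* Let $p\equiv1$ and $f_\theta=\sum_{i=1}^{2N}\theta_ie_i$. Let $\theta$ be centered Gaussian with covariance $\gamma^2I$, where $48N\gamma^2=R^2\mu_{2N}^{2r}$. By Markov's inequality, (A3) fails with probability at most $1/24$.

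Given $(\mathbf x,\mathbf u,\omega)$, the process $T$ has the form (6) with $g=(\theta/\gamma,\xi_1,\dots,\xi_m)$. The subspace $(\mathbb R^{2N}\times\{0\})\cap\ker H_N$ has dimension at least $N$. Given $T$ as well, the projection of $g$ onto this subspace is standard Gaussian. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence $\|\hat f-f_\theta\|_\rho^2/\gamma^2$ stochastically dominates a chi-square variable with $N$ degrees of freedom. By the Paley–Zygmund inequality, that variable is at least $N/2$ with probability at least $1/12$.

So with probability at least $1/24$, (A3) holds and the squared error is at least $N\gamma^2/2$. The worst-case risk is therefore at least $N\gamma^2/48\gtrsim N^{-2r/s}$. □

*Proof of Theorem 2.1: the upper bound.* We use the scheme and the notation of Section 3.1. Its squared error is bounded by a constant, so events of probability $O(1/n_*)$ may be ignored. Note that $n_*\le n+16k$.

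If $n\ge k$, then $\mathbf v$ is an i.i.d. sample from $\rho_X$ of size at least $n_*/17$. Suppose $n<k$. Two inputs share a cell with probability at most $\binom m2\cdot2m^{-3}\le1/m$. Outside this event, the variables $\mathbf 1_A(x_j)$ can be coupled to equal i.i.d. Bernoulli variables $I_j$ with mean $k/m$, independent of $\mathbf z$. By Chebyshev's inequality, $k/2\le\sum_jI_j\le2k$ except with probability $4/k$. When neither exception occurs, $\mathbf v=\{x_j:I_j=1\}$ almost surely, because the labels are nonzero. After conditioning on $(I_j)$, it suffices in both cases to treat an i.i.d. sample $\mathbf v$ of size at least $n_*/34$. Independence of $\mathbf v$ and $\mathbf d$ will not be needed.

The matrix Chernoff inequality [16, Theorem 1.1] implies the following. If independent positive semidefinite $D\times D$ matrices have norms at most $L$, and the mean of their sum has smallest eigenvalue $\mu$, then the sum has an eigenvalue below $\mu/2$ with probability at most $De^{-\mu/(8L)}$. Here $\Sigma=\mathbb E\hat\Sigma\succeq I/2$ and $D\le\sqrt{n_*}$. So $\hat\Sigma\succeq I/4$ fails with probability at most $D\exp(-|\mathbf v|/(16C_2D))\lesssim1/n_*$.

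Let $\beta=(\beta_1,\dots,\beta_D)^{\mathsf T}$ and $f_D=\langle\beta,\mathbf e\rangle$. Both $f_D$ and $f_\rho$ have $\mathcal H_K$-norm at most $\mu_1^{r-1/2}R$, so they are uniformly bounded. Also $\|f_\rho-f_D\|_{L^2_\nu}\le R\mu_{D+1}^r$. When $\hat\Sigma\succeq I/4$,
$$\tfrac14|\hat\beta-\beta|\le|\mathbf d-\mathbb E\mathbf d|+|\mathbb E\mathbf d-\Sigma\beta|+|(\Sigma-\hat\Sigma)\beta|.$$
By (A2), the first and third terms have second moments $O(D/m)$ and $O(D/|\mathbf v|)$. By Bessel's inequality, the second term is at most $\|p(f_\rho-f_D)\|_{L^2_\nu}\le2R\mu_{D+1}^r$. Hence
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\lesssim\frac D{n_*}+D^{-2r/s}\lesssim n_*^{-\frac{2r}{2r+s}}+N^{-\frac{2r}s}.\qquad\square$$

*Proof of Corollary 2.3.* Since $n\le n+N\le2n$, the lower bound for every scheme follows from Theorem 2.1.

For the upper bound, let $L_K$ be the integral operator of $K$ with respect to $\rho_X$, with eigenvalues $\lambda_i$. On $\mathcal H_K$ one has $\frac12L_\nu\preceq L_K\preceq2L_\nu$. Thus $\lambda_i\le2\mu_i$ and $\operatorname{tr}(L_K(L_K+\lambda I)^{-1})\lesssim\lambda^{-s}$. The Löwner–Heinz inequality gives $L_\nu^{2r-1}\preceq2L_K^{2r-1}$. By Douglas' factorization lemma, (A3) then implies $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_\rho\le\sqrt2R$. So the capacity, regularity and noise assumptions of [14] hold uniformly on $\mathcal P$.

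With operator norms taken on $\mathcal H_K$, put
$$\Omega=\|(L_K^{\mathbf u}+\lambda I)^{-1}(L_K+\lambda I)\|,\qquad W^{\mathbf u}=\|(L_K+\lambda I)^{-1/2}(L_K-L_K^{\mathbf u})\|,$$
and define $W^{\mathbf x}$ likewise. Let $R^{\mathbf z}$ be the $\mathcal H_K$-norm of $(L_K+\lambda I)^{-1/2}\frac\sigma m\sum_j\xi_jK(x_j,\cdot)$. Inequality (30) of [14] gives
$$\|f_\lambda^{\mathbf u,\mathbf z}-f_\rho\|_\rho\lesssim\Omega\,(R^{\mathbf z}+W^{\mathbf x}+W^{\mathbf u})+\Omega^r(\lambda_{N+1}^{\mathbf u}+\lambda)^r+\lambda^r.\tag{17}$$
For our choice of $\lambda$, Lemmas 4.4 and 4.6 of [14] show that each of the bounds
$$\Omega\lesssim\log^2\frac2\delta,\qquad R^{\mathbf z},\,W^{\mathbf x},\,W^{\mathbf u}\lesssim\lambda^r\log\frac2\delta\tag{18}$$
holds with probability at least $1-\delta$, for every $0<\delta<1$. None of these estimates uses a relation between $m$ and $n$.

It remains to bound the empirical eigenvalue. We have $L_K^{\mathbf u}+\lambda I\preceq(1+\lambda^{-1/2}W^{\mathbf u})(L_K+\lambda I)$, so the min–max principle gives
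$$\lambda_{N+1}^{\mathbf u}+\lambda\le(1+\lambda^{-1/2}W^{\mathbf u})(2\mu_{N+1}+\lambda).$$
Insert this into (17), note that $\lambda^{r-1/2}\le1$, and integrate the tails in (18). The expected squared error is $O(\lambda^{2r}+N^{-2r/s})$, as claimed. □
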